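# A Sublogarithmic Approximation for Multi-Object Transaction Scheduling in Doubling Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dual-flow model of distributed transactions, a transaction and the shared objects it needs all travel to a common node, where the transaction executes. The objective is to minimize the total communication cost of a batch. For networks of constant doubling dimension with $n$ nodes and diameter $D$, Adhikari, Busch, and Poudel gave an $O(k\cdot\log n\cdot\log D)$ approximation, where each transaction accesses at most $k$ objects and all objects start at one node. For the same networks and the same starting condition, we give a randomized polynomial-time scheduler with expected approximation ratio $O((\log n)^{0.999})$. The scheduler uses global knowledge of the batch. Its ratio does not depend on $k$, on $D$, or on the number of objects. It is also asymptotically smaller than the $O(\log n)$ ratio that tree embeddings give on arbitrary networks.

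## 1 Introduction

A distributed transaction needs exclusive access to its shared objects, which may be stored far away. A system can send objects to transactions (the data-flow model [15]) or transactions to objects (the control-flow model [20]). The dual-flow model [3] lets both move. A scheduler must then choose a meeting node for each transaction, and one execution order that all the objects respect.

Busch *et al.* [3] studied this problem on trees. Adhikari, Busch, and Poudel [1] considered graphs of constant doubling dimension, with all objects initially at one node. For transactions with at most $k$ objects, they state a ratio of $O(k\log n\log D)$ using a universal tour, and $O(k\log D)$ using a tour built from a minimum spanning tree. In this paper we remove the dependence on $k$ and bring the ratio below a single logarithm.

| Source | Scheduler | Network | Ratio for multiple objects |
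|---|---|---|---|
| Busch *et al.* [3] | Centralized | Tree | $O(k)$ |
| Adhikari *et al.* [1] | Global-aware and distributed | Doubling | $O(k\log n\log D)$; $O(k\log D)$ |
| Tree embedding (Theorem 4) | Global-aware, randomized | Arbitrary | $O(\log n)$ |
| **This paper (Theorem 16)** | Global-aware, randomized | Doubling | $O((\log n)^{0.999})$ |

*Table 1: Communication cost approximations. In a doubling graph with minimum distance 1, $\log n=O(\log D)$.*

**Contributions.** Both results assume that the objects start at one node and that the scheduler knows the batch.

- For graphs of constant doubling dimension and any $k$, we give a polynomial-time scheduler with expected ratio $O((\log n)^{0.999})$. The dimension affects the hidden constant but not the exponent.
- As a baseline, we show that standard tree embeddings give expected ratio $O(\log n)$ on every graph. General graphs were left open in [1].

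We have not optimized the exponent, and the gain over $\log n$ is asymptotic. The new case is that of many objects, since a constant ratio for one object follows from earlier work (Section 2).

**Techniques.** We round a linear program in which each transaction has a distribution over meeting nodes. Both the meeting nodes and the order can lose a logarithm, so a better tour alone does not suffice. If each transaction is sent to a cluster leader at its own distance scale, an object may have to make detours comparable to its entire route at each of $\log n$ scales.

- *Meeting nodes.* A transaction with a concentrated distribution uses one of a few designated fine scales. A transaction with a spread-out distribution has many acceptable leaders, and it picks one from a sparse random sample. It misses the sample with exponentially small probability. When it does, it can afford an exponentially longer trip, to one of a few designated coarse scales.
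- *Execution order.* The meeting nodes of an object now lie near a short tree, apart from detours that we measure by a quantity called the *deviation*. We order the nodes by interleaving a partition hierarchy with a sweep along a random Lipschitz function. The length of the tree and the deviation enter the cost additively, so the two losses do not multiply.

**Applications.** In the fog-cloud setting of [1], a transaction may touch many records, such as those of all vehicles in one camera frame. Our guarantee does not deteriorate for such transactions.

**Paper Organization.** Section 2 reviews earlier work, and Section 3 gives the model and basic tools. Section 4 contains the algorithms and their analysis. Section 5 concludes.

## 2 Related Work

With a single object, the problem is within a factor of two of single-sink rent-or-buy: the route of the object is a connected bought subgraph, and a bought tree can be toured by doubling it. Constant ratios therefore follow from [8, 13, 14]. Our Lemma 3 uses the filtering and clustering method of [13, 19], and our marking of clusters is in the spirit of the sampling in [14].

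Universal tours were used for data-flow scheduling by Busch *et al.* [4]. Doubling metrics have universal tours of logarithmic ratio [9, 16], and tree embeddings give random tours of logarithmic ratio in all metrics [21]. Christodoulou and Sgouritsa [6] obtained ratio $O(\log n/\log\log n)$ on the square grid; see [18] for lower bounds in the plane. In these problems the points to be visited are given, so meeting nodes do not arise.

Several of our tools are classical. Clustering with random radii follows [5, 22], and sums of bump functions on nets go back to Assouad [2]. Lemma 10 is an elementary form of the principle that Lipschitz functions are nearly affine at most scales [7, 17]. Lemma 11 uses a discrete version of Tanaka's argument for the local time of a martingale.

The closest work is [1]. We keep its model and its idea of executing transactions at cluster leaders along a common tour. We choose the leaders and the tour differently, and we use none of its lemmas.

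## 3 Technical Preliminaries and Model

Let $G$ be a connected weighted graph with node set $V$, where $|V|=n\ge2$. Let $d$ be its shortest-path metric and $B(v,r)$ the closed ball of radius $r$ around $v$. Except in Section 4.1, every ball can be covered by $2^\delta$ balls of half its radius, for a fixed integer $\delta\ge1$. Hidden constants depend only on $\delta$. We scale distances so that distinct nodes are more than $8$ apart.

All objects start at a node $h$. A transaction $T$ starts at a node $u_T$ and needs a nonempty set of objects. Let $\mathcal T_o$ be the set of transactions that need object $o$.

A *schedule* consists of a meeting node $m_T$ for each transaction and a linear order on the transactions. Transaction $T$ pays $\beta\,d(u_T,m_T)$. Object $o$ walks from $h$ through the nodes $m_T$, $T\in\mathcal T_o$, in that order, and pays $\alpha$ per unit of length. Every schedule can be executed. Conversely, sorting the transactions of any execution by time gives a schedule of no greater cost. Let $C^*$ be the optimal cost.

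Unless stated otherwise, a *tree* has nodes of $G$ as vertices, and its edge $uv$ has length $d(u,v)$. We write $|\tau|$ for the length of a tree $\tau$, and $d(v,\tau)$ for the distance from $v$ to its nearest vertex. A set is *$t$-separated* if its pairwise distances are at least $t$. We use two standard packing facts.

- **(P1)** For $R\ge t$, a $t$-separated subset of a ball of radius $R$ has at most $(4R/t)^\delta$ nodes.
- **(P2)** A $t$-separated set whose nodes are within $O(t)$ of a tree $\tau$ has $O(1+|\tau|/t)$ nodes.

The second follows from the first by cutting an Euler tour of $\tau$ into pieces of length $t$.

Let $\operatorname{cov}(A,t)$ be the least number of balls of radius $t$ that cover $A$. Fix $b=81\cdot144^\delta$ and $H=\lceil\sqrt{\log n}\rceil$. The *deviation* of a set $S\subseteq V$ from a tree $\tau$ is
$$\operatorname{dev}(S,\tau)=\sum_{i\in\mathbb Z}b^i\operatorname{cov}\big(\{v\in S:d(v,\tau)>b^i\},\,b^i\big).$$
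It is monotone and subadditive in $S$, and $\operatorname{dev}(\{v\},\tau)=\Theta(d(v,\tau))$.

### 3.1 Partition Hierarchy

Let $N_0=V$. For $i\ge1$, let $N_i$ be a maximal $b^i$-separated subset of $N_{i-1}$ that contains $h$. Every node is within $2b^i$ of $N_i$.

For each $i\ge1$, independently draw a radius uniformly from $[b^i,2b^i]$. Each node of $N_{i-1}$ takes as its parent the first node of $N_i$, in a fixed order, that lies within this radius. A *level-$i$ cluster* is a class of nodes with the same ancestor in $N_i$, and that ancestor is its *leader*. Clusters at different levels are regarded as distinct even if they are equal as sets.

Level-0 clusters are singletons, and above level $O(\log D)$ there is only one cluster. A level-$i$ cluster lies within distance $4b^i$ of its leader. By (P1), each cluster has $O(1)$ children, and a ball of radius $O(b^i)$ meets $O(1)$ level-$i$ clusters.

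**Lemma 1.** *For $s\ge1$, a fixed set of diameter at most $b^{i+2}$ meets more than one cluster of level $i+2s$ with probability $O(b^{-s})$.*

*Proof.* Let $j\ge i+3$, and condition on the radii below level $j$. The ancestors of the set in $N_{j-1}$ form a set of diameter at most $9b^{j-1}$. They receive different parents only if the level-$j$ radius falls between their least and greatest distance to some $q\in N_j$. At most $12^\delta$ nodes $q$ are close enough for this to happen. The probability is thus at most $9\cdot12^\delta/b=b^{-1/2}$. For the set to be split at level $i+2s$, this must happen for every $j=i+3,\dots,i+2s$. ∎

### 3.2 Linear Relaxation

Each transaction $T$ has a probability distribution $x_T$ on $V$. Each object $o$ has nonnegative capacities $y_o$ on pairs of nodes. Let $\partial U$ be the set of pairs with exactly one end in $U$. We require
$$y_o(\partial U)\ge x_T(U)\qquad\text{for all }T\in\mathcal T_o\text{ and }U\subseteq V\setminus\{h\}.\tag{1}$$
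Put $a_T=\sum_vx_T(v)d(u_T,v)$ and $Y_o=\sum_{uv}y_o(uv)d(u,v)$, and minimize $\beta\sum_Ta_T+\alpha\sum_oY_o$.

Every schedule gives a feasible solution of the same cost, so the minimum is at most $C^*$. Constraint (1) says that $y_o$ supports a flow from $x_T$ to $h$, so the program can be solved in polynomial time. Fix an optimal solution.

Let $c_T$ be a node $c$ that minimizes $\sum_vx_T(v)d(c,v)$, and let $\rho_T$ be the minimum.

**Lemma 2.** *We have $\rho_T\le a_T$, $d(u_T,c_T)\le2a_T$, and $x_T(B(c_T,2\rho_T))\ge1/2$. If $T\in\mathcal T_o$, then $\rho_T\le Y_o$ and $d(c_T,h)\le2Y_o$.*

*Proof.* The first three claims follow from minimality, the triangle inequality, and Markov's inequality. A pair $uv$ belongs to $\partial B(h,t)$ for a set of values $t$ of measure at most $d(u,v)$. Integrating (1) over the sets $U=V\setminus B(h,t)$ therefore gives $\sum_vx_T(v)d(h,v)\le Y_o$. The last two claims now follow like the first two. ∎

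Let $Y_o(U)$ be the part of $Y_o$ contributed by pairs with an end in $U$. Suppose that $x_T(B(p,\rho))\ge1/\kappa$ for some $T\in\mathcal T_o$, and that $d(p,h)>2\rho$. Integrating (1) over the balls $B(p,t)$ with $\rho\le t\le2\rho$ gives
$$\rho\le\kappa\,Y_o(B(p,2\rho)).\tag{2}$$

**Lemma 3.** *Consider a family of balls, each of which has $x_T$-mass at least $1/\kappa$ for some $T\in\mathcal T_o$. There is a tree $\tau$ containing $h$ such that $|\tau|\le6\kappa Y_o$ and $d(p,\tau)\le4\rho$ for every ball $B(p,\rho)$ in the family.*

*Proof.* Discard the balls with $d(p,h)\le2\rho$. Scan the rest by nondecreasing radius, and select a ball if its double is disjoint from the doubles of those already selected. The center of every ball $B(p,\rho)$ in the family is then within $4\rho$ of $h$ or of a selected center. By (2), the selected radii sum to at most $2\kappa Y_o$.

Start with the capacities $\kappa y_o$. For each selected ball $A=B(p,\rho)$, with its transaction $T$, add capacity $x_T(v)/x_T(A)$ to the pair $pv$ for each $v\in A\setminus\{p\}$. The total cost is at most $3\kappa Y_o$. If $p\in U$ and $h\notin U$, the capacity of $\partial U$ is at least
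$$\kappa\,x_T(A\cap U)+x_T(A\setminus U)/x_T(A)\ge1.$$
Whenever capacities give at least one unit to every cut separating two terminals, some tree spans the terminals at no more than twice their cost [11]. Apply this with $h$ and the selected centers as terminals. ∎

## 4 Global-Aware Scheduling

### 4.1 Arbitrary Graphs

We begin with the baseline, which also handles bounded $n$ in the main algorithm. By [10] and the removal of Steiner vertices [12], one can sample in polynomial time a weighted tree on $V$ whose path metric $d'$ satisfies $d\le d'$ and $\mathbb E\,d'(u,v)=O(\log n)\,d(u,v)$ for all $u,v$.

Let $m_T$ be a vertex of this tree whose removal leaves components of $x_T$-mass at most $1/2$. Execute the transactions according to a depth-first preorder of their meeting nodes, starting from $h$.

**Theorem 4.** *On any graph, with all objects starting at one node, this schedule has expected cost $O(\log n)\,C^*$.*

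*Proof.* For every tree edge, the side containing $m_T$ has $x_T$-mass at least $1/2$. Hence $d'(u_T,m_T)\le2\sum_vx_T(v)d'(u_T,v)$.

By (1), each tree edge between $h$ and a meeting node of $o$ defines a cut of $y_o$-capacity at least $1/2$. These edges therefore have total $d'$-length at most $2\sum_{uv}y_o(uv)d'(u,v)$. The object crosses each of them at most twice. Taking expectations proves the claim. ∎

### 4.2 Meeting Nodes

Fix any outcome of the partition hierarchy and an integer $J\ge1$. Let $C_0\ge1$ be a constant that bounds both the number of children of a cluster and the number of level-$i$ clusters meeting a ball of radius $2b^i$. Set $K=2C_0(1+J^2\ln b)$.

Let $i_T$ be the least $i\ge0$ with $b^i\ge\rho_T$. A cluster $X$ is *heavy for $T$* if its level is at most $i_T$ and
$$x_T\big(X\cap B(c_T,2\rho_T)\big)\ge1/K.$$

> **Algorithm 1: MeetingNodes($J$)**
>
> Mark each cluster independently with probability $1/J$. For each transaction $T$, apply the first rule that is possible.
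>
> 1. If some cluster heavy for $T$ has a level divisible by $H$, let $m_T$ be its leader.
> 2. If some cluster heavy for $T$ is marked, let $m_T$ be its leader.
> 3. Let $j$ be the least multiple of $J$ with $j\ge i_T$, and let $m_T$ be a node of $N_j$ nearest to $c_T$.

**Analysis.** If $i_T=0$, then $B(c_T,2\rho_T)=\{c_T\}$, and Rule 1 gives $m_T=c_T$. Otherwise $b^{i_T}<b\rho_T$. In both cases, Rules 1 and 2 give $d(c_T,m_T)=O(\rho_T)$.

**Lemma 5.** *$\mathbb E\,d(u_T,m_T)=O(a_T)$.*

*Proof.* By Lemma 2 it remains to bound the contribution of Rule 3. Suppose that Rule 1 does not apply, and let $\nu$ be the number of clusters heavy for $T$. No level-0 cluster is heavy.

For each $v\in B(c_T,2\rho_T)$, take the highest cluster of level at most $i_T$ that contains $v$ and is not heavy. It either has level $i_T$ or is a child of a heavy cluster. Thus at most $C_0(1+\nu)$ non-heavy clusters cover the ball, and $1/2\le C_0(1+\nu)/K$. It follows that $\nu\ge J^2\ln b$.

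Rule 3 is therefore reached with probability at most $e^{-\nu/J}\le b^{-J}$. When it is reached, $d(c_T,m_T)\le2b^{i_T+J-1}\le2b^J\rho_T$. ∎

Fix an object $o$ and write $Y=Y_o$. Let $S^1$ be the set of meeting nodes that Rule 1 assigns to transactions in $\mathcal T_o$, and let $S^2$ be the set that Rules 2 and 3 assign to them. If $Y=0$, all these nodes equal $h$, so assume $Y>0$.

We use the following count three times. Let $\kappa\ge1$, let $\tau$ have length $O(\kappa Y)$, and let $b^j=O(Y)$. By (P2),
$$\sum_{p\in N_j:\ d(p,\tau)\le16b^j}d(p,\tau)=O\big(\min\{nb^j,\kappa Y\}\big).\tag{3}$$
The levels with $b^j\le Y/n$ contribute $O(Y)$ together. The remaining levels form a range of length $O(\log n)$.

**Lemma 6.** *There is a tree $\tau^1$ containing $h$ with $|\tau^1|\le6KY$ and $\operatorname{dev}(S^1,\tau^1)=O(KY\sqrt{\log n})$.*

*Proof.* For each cluster used by Rule 1 for $\mathcal T_o$, with leader $p$ and level $j$, take the ball $B(p,4b^j)$, or the ball $B(p,0)$ if $j=0$. Apply Lemma 3 with $\kappa=K$. The level-0 leaders lie on the resulting tree. The other leaders are within $16b^j$ of it, where $b^j\le bY$ and $H$ divides $j$. Summing (3) over these levels gives deviation $O(KY(1+\log n/H))$. ∎

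**Lemma 7.** *There is a tree $\tau^2$ containing $h$, independent of the marks, with $|\tau^2|\le12Y$ and*
$$\mathbb E\operatorname{dev}(S^2,\tau^2)=O\big(Y\log n/J+KY\sqrt{\log n}\big).$$

*Proof.* Apply Lemma 3 with $\kappa=2$ to the balls $B(c_T,2\rho_T)$, $T\in\mathcal T_o$. This gives a tree $\tau^2$ with $d(c_T,\tau^2)\le8\rho_T$ for all these transactions. We split $S^2$ into three parts.

*Rule 3.* Here $m_T\in N_j$ and $d(m_T,\tau^2)\le10b^j$. If $b^j>4Y$, then $d(c_T,h)<b^j/2$, and so $m_T=h$. Summing (3) over the other multiples of $J$ gives deviation $O(Y+Y\log n/J)$.

*Rule 2, close clusters.* A level-$j$ cluster is *close* if its leader is within $16b^j$ of $\tau^2$, and *remote* otherwise. Rule 2 uses only marked clusters, and only levels with $b^j\le bY$. Closeness does not depend on the marks. By (3), the leaders of the close clusters that are used have expected deviation $O(Y\log n/J)$.

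*Rule 2, remote clusters.* Suppose that $T$ uses a cluster of level $j$ with leader $p$. All ancestors of this cluster up to level $i_T$ are heavy, and Rule 1 did not apply. Hence $j>i_T-H$, and
$$d(p,\tau^2)=O(\rho_T)=O(b^{j+H}).\tag{4}$$

Among the remote clusters used for $\mathcal T_o$, consider those that have level at most $i$ and whose leader $p$ satisfies $d(p,\tau^2)>16b^i$. Let $A_i$ be the set of their leaders.

Consider the $i$-th term of the deviation, and a leader $p$ counted in it that comes from a cluster of level $j$. If $j<i$, then $p\in A_{i-1}$, because $b^i\ge16b^{i-1}$. If $j\ge i$, then $p\in A_j\cap N_j$, and this set has $O(\operatorname{cov}(A_j,b^j))$ nodes by (P1). Summing over $i$, the deviation of this part is
$$O\Big(\sum_ib^i\operatorname{cov}(A_i,b^i)\Big).$$

Let $A_i'$ be a maximal subset of $A_i$ with pairwise distances greater than $16b^i$. Then $\operatorname{cov}(A_i,b^i)=O(|A_i'|)$. For $p\in A_i'$, the ball $B(p,4b^i)$ contains a cluster that is heavy for some $T\in\mathcal T_o$, and $d(p,h)>16b^i$. By (2),
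$$4b^i\le K\,Y_o(B(p,8b^i)).$$
For fixed $i$, the balls $B(p,8b^i)$ with $p\in A_i'$ are disjoint. By (4), a node in one of them is at distance between $8b^i$ and $O(b^{i+H})$ from $\tau^2$. Each node therefore lies in $O(H)$ of these balls, over all $i$. Hence $\sum_ib^i|A_i'|=O(KHY)$. ∎

### 4.3 Execution Order

Let $\lambda=b^{-s}$ for an integer $s\ge1$ with $\lambda^{-2}\le H$. Put $\theta=\lambda^4$ and $\varepsilon=\lambda^2/2$. For each multiple $a\ge0$ of $H$, *epoch $a$* consists of the levels $a,\dots,a+H-1$.

For each level $j$, let $P_j$ be a maximal $(b^j/20)$-separated subset of $V$. Using independent uniform signs $\xi_{j,p}$, define
$$\varphi_{j,p}(v)=\max\{0,\ b^j/4-d(p,v)\},\qquad F_j=\frac1{2\cdot20^\delta}\sum_{p\in P_j}\xi_{j,p}\,\varphi_{j,p}.$$
At most $20^\delta$ terms are nonzero at any node. So $F_j$ is 1-Lipschitz and $|F_j|\le b^j/4$.

> **Algorithm 2: SweepOrder($\lambda$)**
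>
> 1. Draw a new partition hierarchy, and number the clusters of each level arbitrarily.
> 2. For each level $j$, draw $F_j$ and an independent bit $\chi_j$ with mean $1/(\lambda^2H)$.
> 3. For each epoch $a$, let $f_a=\varepsilon\sum_j\chi_jF_j$, summing over its levels. If more than $1/\varepsilon$ of its bits equal 1, reset $f_a$ to zero.
> 4. For a level $i$ in epoch $a$, let $\operatorname{slab}_i(v)=\lfloor f_a(\hat v)/(\theta b^i)\rfloor$, where $\hat v$ is the leader of the level-$a$ cluster of $v$.
> 5. Order the nodes lexicographically, going from high levels to low ones. At each level compare the cluster number first and then the slab number.

Every $f_a$ is 1-Lipschitz. An epoch whose lowest level has only one cluster does not affect the order, so only polynomially many levels are needed.

**Analysis.** A *level-$i$ cell* is a class of nodes with the same level-$i$ cluster and the same value of $\operatorname{slab}_i$.

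**Lemma 8.**

1. *Every cell is contiguous in the order.*
2. *If $u$ and $v$ share a level-$i$ cluster and $\operatorname{slab}_i(u)<\operatorname{slab}_i(v)$, then $u$ precedes $v$.*
3. *A ball of radius $O(b^i)$ meets $O(1/\theta)$ level-$i$ cells.*

*Proof.* Nodes in one level-$i$ cluster share all higher clusters, and all slab numbers of higher epochs. The higher slab numbers in the epoch of $i$ are nondecreasing functions of $\operatorname{slab}_i$, since $b$ is an integer. This gives (1) and (2). For (3), the ball meets $O(1)$ level-$i$ clusters, and $f_a(\hat v)$ varies by $O(b^i)$ on it. ∎

Fix a set $S\subseteq V$ and a tree $\tau$ with $|\tau|\le\ell$, both independent of the random choices of Algorithm 2. A *hop* is a pair of consecutive nodes of $S$ in the order. We will bound the total length $\operatorname{len}(S)$ of the hops. Lemmas 9–14 concern a single epoch $a$ with $M:=b^{a+H}\le\ell$, and we write $f=f_a$.

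Let $L(x)$ be the least length of a tree that has a vertex within distance $x$ of every vertex of $\tau$. This function is nonincreasing, and $L(0)\le\ell$. Put $\Delta_a=L(b^a)-L(2M)$. Since $2M\le b^{a+2H}$, summing separately over alternate epochs gives
$$\sum_a\Delta_a\le2\ell.\tag{5}$$

Let $\tau^*$ attain $L(b^a)$. Choose a maximal set of its vertices with pairwise distances along $\tau^*$ greater than $M/3$. Add the ends of all edges of $\tau^*$ longer than $M/3$, and call the result $W$.

The *skeleton* $\Gamma$ is the smallest subtree of $\tau^*$ containing $W$. Its *joints* are the vertices in $W$ and the vertices of degree at least three in $\Gamma$. The joints divide $\Gamma$ into paths, called *arcs*. The *excess* $\operatorname{ex}(Q)$ of an arc $Q$ is its length minus the distance between its ends.

**Lemma 9.** *There are $O(\ell/M)$ joints and arcs, and every arc with an interior vertex has length at most $M$. Every tree containing $W$ has length at least $|\tau^*|-\Delta_a$. In particular, $|\tau^*|-|\Gamma|\le\Delta_a$ and $\sum_Q\operatorname{ex}(Q)\le\Delta_a$.*

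*Proof.* We have $|W|=O(\ell/M)$, and all leaves of $\Gamma$ are in $W$. This gives the count.

Every vertex of an arc is within $M/3$ of $W$ along $\tau^*$, and hence within $M/3$ of one of the two ends along the arc. If the arc has an interior vertex, all its edges have length at most $M/3$. Its length is then at most $M$.

Every vertex of $\tau$ is within $b^a+M/3\le2M$ of $W$. So a tree containing $W$ has length at least $L(2M)=|\tau^*|-\Delta_a$. Apply this to $\Gamma$, and to the tree obtained from $\Gamma$ by replacing each arc with one edge. ∎

Let $Q$ be an arc with an interior vertex. Give its vertices *positions* in $[0,|Q|]$ by arc length. For a function $F$ on $V$, define $F^Q$ on $[0,M]$ by interpolating linearly between these positions and staying constant after $|Q|$. If $F$ is 1-Lipschitz, so is $F^Q$.

Divide $[0,M]$ into closed *level-$j$ blocks* of length $b^j$. The *slope* of $F$ on a block is the increase of $F^Q$ across it, divided by its length. Let $g=f^Q$, and let $g_j$ interpolate $g$ linearly at the multiples of $b^j$. For a level $j\ge a+9s$ of the epoch, a level-$j$ block is *bent* if $|g-g_j|>2b^{j-9s}$ somewhere on it.

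**Lemma 10.** *The bent blocks of $Q$, over all levels of the epoch, have total length at most $9s\lambda^{-18}M$.*

*Proof.* Let $r=b^{j-9s}$. Since $g$ is 1-Lipschitz, $|g-g_{j-9s}|\le r$. On a bent level-$j$ block $I$, the function $g_{j-9s}-g_j$ vanishes at the ends and somewhere exceeds $r$ in absolute value. By Cauchy–Schwarz,
$$\int_I(g'_{j-9s}-g'_j)^2\ge r^2/b^j=\lambda^{18}|I|.$$
The function $g'_q$ is the average of $g'$ over level-$q$ blocks. The differences $g'_q-g'_{q+1}$ are therefore orthogonal in $L^2[0,M]$, and their squared norms sum to at most $\int(g')^2\le M$. Each of them occurs in $g'_{j-9s}-g'_j$ for at most $9s$ values of $j$. ∎

A block is *flat* if it contains the position of a vertex and the slope of $f$ on it has absolute value less than $\lambda^2$.

**Lemma 11.** *The flat blocks of $Q$, over all levels of the epoch, have expected total length $O(\lambda HM+M+H\operatorname{ex}(Q))$.*

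*Proof.* By Chebyshev's inequality, $f$ is reset with probability at most $\lambda^2$. This event contributes at most $\lambda^2HM$, so we may analyze $f$ without the reset.

Call a block $I$ *taut* if it satisfies three conditions:

- $I\subseteq[0,|Q|]$;
- every edge meeting $I$ has length at most $|I|/40$;
- the first and last vertices $u,v$ in $I$ satisfy $d(u,v)\ge|I|/2$.

Consider the blocks that contain a vertex and are not taut. Those failing the first condition contain the point $|Q|$, and have total length $O(M)$. Those failing the second contain an end of an edge $e$ with $|I|<40|e|$. They have total length $O(|e|)$ for each edge, and $O(M)$ in all. If only the third condition fails, shortcutting from $u$ to $v$ saves at least $0.45|I|$. These blocks therefore have total length $O(\operatorname{ex}(Q))$ at each level.

Now let $I$ be a taut level-$j$ block, and take $p\in P_j$ within $b^j/20$ of $u$. Then $\varphi_{j,p}(u)\ge b^j/5$ and $\varphi_{j,p}(v)=0$. The positions of $u$ and $v$ are within $b^j/40$ of the ends of $I$, so the slope of $\varphi_{j,p}$ on $I$ has absolute value at least $1/10$. Thus the slope of $F_j$ on $I$ has variance $\Omega(1)$.

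Choose a uniform random point of $[0,M]$, and let $I_j$ be its level-$j$ block. Let $X_j$ and $X'_j$ be the slopes on $I_j$ of $\varepsilon\sum_{q\ge j}\chi_qF_q$ and $\varepsilon\sum_{q>j}\chi_qF_q$, respectively, where $q$ ranges over the epoch. In particular $X_{a+H}=0$.

Let $\Phi(x)=x^2$ for $|x|\le4\varepsilon$, and continue $\Phi$ along its tangents outside this interval. Then $\Phi$ is convex and $\Phi(x)\le8\varepsilon|x|$. The average of $X'_j$ over the sub-blocks of $I_{j+1}$ is $X_{j+1}$, so $\mathbb E\Phi(X'_j)\ge\mathbb E\Phi(X_{j+1})$.

Condition on the random point and on all choices at levels above $j$. The increment $X_j-X'_j$ is symmetric and has absolute value at most $\varepsilon$, so it does not decrease the expectation of $\Phi$. If $I_j$ is taut and $|X'_j|\le3\varepsilon$, it raises that expectation by its variance, which is $\Omega(\varepsilon^2/(\lambda^2H))$. Summing over $j$ gives
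$$\frac{\varepsilon^2}{\lambda^2H}\sum_j\Pr\big[I_j\text{ is taut and }|X'_j|\le3\varepsilon\big]=O\big(\mathbb E\Phi(X_a)\big).$$
Given the random point, $X_a$ is a sum of $H$ independent centered terms, each of variance at most $\varepsilon^2/(\lambda^2H)$. Hence $\mathbb E\Phi(X_a)\le8\varepsilon^2/\lambda$, and the sum of probabilities is $O(\lambda H)$.

Finally, since $|F_q|\le b^q/4$, the levels $q\le j$ together change the slope on $I_j$ by at most $\varepsilon$. If $I_j$ is flat, then $|X'_j|\le\lambda^2+\varepsilon=3\varepsilon$. The taut flat blocks therefore have expected total length $O(\lambda HM)$. ∎

We now count hops. A hop has *level $i$* if its length lies in $(8b^i,8b^{i+1}]$. By our scaling, $i\ge0$. Its two ends lie in different level-$i$ clusters. So its first end is the last node of $S$ in a level-$i$ cell, and its second end is the first node of $S$ in another. Lemma 8 gives:
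$$\text{only }O(1/\theta)\text{ level-}i\text{ hops have an end in a given ball of radius }O(b^i).\tag{6}$$

For a level $i$, write
$$t=b^i,\qquad r=\theta t,\qquad R=10bt,\qquad S_i=\{v\in S:d(v,\tau)\le r\}.$$
A level-$i$ hop is *near* if both its ends are in $S_i$. Fix in advance a maximal $t$-separated subset of $S_i$, and call its nodes the *sites* of level $i$. Assign each near level-$i$ hop to a site $z$ within $t$ of its first end. Both ends then lie in $S(z):=S_i\cap B(z,R)$. By (6), the hops assigned to one site have total length $O(t/\theta)$.

A level $i$ of the epoch is *interior* if $a+4s<i<a+H-5s$. For such a level, $r\ge4b^a$. A site $z$ of an interior level is *irregular* if one of the following holds, and *regular* otherwise.

- (a) Some $v\in S(z)$ has $d(v,\Gamma)>3r$.
- (b) The ball $B(z,7R)$ contains a joint.
- (c) Two vertices of $\Gamma$ in $B(z,2R)$ are at distance at least $5R$ along $\Gamma$.

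**Lemma 12.** *An interior level has $O(\Delta_a/r+\ell/M)$ irregular sites.*

*Proof.* In case (a), $v$ is within $r+b^a\le2r$ of a vertex of $\tau^*$, and that vertex is farther than $r$ from $\Gamma$. Among the vertices of $\tau^*$ farther than $r$ from $\Gamma$, choose a maximal set with pairwise distances greater than $2r$. The first $r$ units of their paths to $\Gamma$ in $\tau^*$ are disjoint and lie outside $\Gamma$. By Lemma 9, at most $\Delta_a/r$ vertices are chosen. Each site in case (a) is within $R+4r$ of a chosen vertex, so (P1) gives $O(\Delta_a/r)$ such sites.

Case (b) accounts for $O(\ell/M)$ sites, by Lemma 9 and (P1).

Among the sites that satisfy (c) but not (b), choose a maximal family with pairwise distances greater than $20R$. By (P1) it contains a constant fraction of them. Starting from $\Gamma$, we modify the tree once for each chosen site $z$. Each modification deletes vertices only in $B(z,7R)$, and adds one edge with both ends in $B(z,2R)$.

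Let $u,v$ witness (c) for $z$. Both are still present. Walk from $u$ toward $v$ in the current tree, and stop at the first vertex where $v$ is reached or the length walked is at least $5R$. All vertices before the stop lie in $B(z,7R)$. They are therefore not joints, and no added edge touches them. So the walk is a path of $\Gamma$ whose interior vertices have degree two, and by (c) its length is at least $5R$.

Delete the edges and interior vertices of this path, and add the edge $uv$, which has length at most $4R$. The result is a tree that contains $W$ and is shorter by at least $R$. By Lemma 9, the family has at most $\Delta_a/R$ sites. ∎

For $v\in S$, fix a nearest vertex $\pi(v)$ of $\Gamma$. Call $v$ *$i$-anchored* if $d(v,\pi(v))\le3\theta b^i$. When $\pi(v)$ is interior to an arc, let $\operatorname{pos}(v)$ be its position on that arc.

Let $z$ be a regular site of level $i$. Since (a) fails, every $v\in S(z)$ is $i$-anchored, and $\pi(v)\in B(z,2R)$. Since (b) and (c) fail, all these vertices $\pi(v)$ are interior to one arc $Q$, and their positions span an interval of length less than $5R$. We call this interval the *window* of $z$. By (P2), an interval of length $w$ meets the windows of $O(1+w/t)$ sites of level $i$.

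A regular site is *straight* if its window lies in a block $I$ of level $i+5s$ that is not bent. Let $\sigma$ be the slope of $f$ on $I$. If $v$ is $i$-anchored on $Q$ and $\operatorname{pos}(v)\in I$, then
$$|f(\hat v)-g_{i+5s}(\operatorname{pos}(v))|\le d(\hat v,v)+d(v,\pi(v))+2r\le6r.$$
Any two such nodes $u,v$ therefore satisfy
$$\big|f(\hat v)-f(\hat u)-\sigma\,(\operatorname{pos}(v)-\operatorname{pos}(u))\big|\le12r.\tag{7}$$
Moreover, a hop $(u,v)$ assigned to $z$ satisfies
$$|\operatorname{pos}(u)-\operatorname{pos}(v)|\ge8t-6r\ge7t.\tag{8}$$

**Lemma 13.** *Only $O(1)$ hops are assigned to a straight site.*

*Proof.* If $|\sigma|\le12\theta$, then by (7) the value $f(\hat v)$ varies by $O(r)$ on $S(z)$. So $S(z)$ meets $O(1)$ level-$i$ cells, and each assigned hop starts at the last node of $S$ in one of them.

Otherwise, let $q$ be the largest integer with $\theta b^q\le|\sigma|t$. Since $|\sigma|\le1$, we have $i\le q\le i+4s$, so $q$ is in the epoch. By (7) and (8), the ends of an assigned hop satisfy $|f(\hat u)-f(\hat v)|\ge6|\sigma|t$. They therefore lie in different level-$q$ cells. On $S(z)$, the value $f(\hat v)$ varies by $O(|\sigma|t)=O(\theta b^q)$. So $S(z)$ meets $O(1)$ level-$q$ cells, and we conclude as before. ∎

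A straight site $z$ is *good* if $|\sigma|\ge\lambda^2$ and $B(z,8R)$ lies in one cluster of level $i+2s$.

**Lemma 14.** *The hops assigned to good sites, over all levels of the epoch, have total length $O(\ell)$.*

*Proof.* Let $(u,v)$ be such a hop, of level $i$, with site $z$ and arc $Q$. We claim that no $i$-anchored node $w\in S$ has a position on $Q$ that lies between $\operatorname{pos}(u)$ and $\operatorname{pos}(v)$ and is at least $2t$ from both.

Such a node would lie in $B(z,8R)$. By (7), $f(\hat w)$ would lie between $f(\hat u)$ and $f(\hat v)$, and would differ from each by at least
$$2\lambda^2t-12r\ge\lambda^2t=\theta b^{i+2s}.$$
Its slab number at level $i+2s$ would then be strictly between those of $u$ and $v$. By Lemma 8(2), $w$ would lie between $u$ and $v$ in the order, which is impossible for a hop.

Let the *core* of the hop be the interval of length $t$ centered halfway between $\operatorname{pos}(u)$ and $\operatorname{pos}(v)$. By the claim and (8), each point of the core is at least $b^i$ from the position of every $i$-anchored node on $Q$. It is also within $5R=50b^{i+1}$ of $\operatorname{pos}(u)$.

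Suppose that a point lies in cores of levels $i'<i$. The ends of the level-$i'$ hop are $i$-anchored, so $b^i\le50b^{i'+1}$, which forces $i=i'+1$. At a single level, the point lies in $O(1)$ windows, and hence in $O(1)$ cores by Lemma 13. So the cores cover each point of $\Gamma$ only $O(1)$ times. Each hop is at most $8b$ times as long as its core, and $|\Gamma|\le\ell$. ∎

**Theorem 15.** *Let $\lambda=b^{-s}$ with $s\ge1$ and $\lambda^{-2}\le H$. For every fixed set $S$ and every fixed tree $\tau$ of length at most $\ell$, the order of Algorithm 2 satisfies*
$$\mathbb E\operatorname{len}(S)=O\big(\lambda\ell\log n+\lambda^{-23}\ell\sqrt{\log n}+\lambda^{-8}\operatorname{dev}(S,\tau)\big).$$

*Proof.* By (6), the level-$i$ hops that are not near have total length $O(t/\theta)\operatorname{cov}(S\setminus S_i,r)$. Since $t=r/\theta$ and $r$ is a power of $b$, these bounds sum to $O(\theta^{-2}\operatorname{dev}(S,\tau))$.

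A near hop has length at most $\ell+2r$, so near hops occur only when $t<\ell$. Such a level has $O(\ell/t)$ sites, and its near hops have total length $O(\ell/\theta)$.

At most one epoch with $M>\ell$ contains such a level, and it contributes $O(H\ell/\theta)$. The epochs with $M\le\ell/n$ contribute $O(\ell)$ together, because there are fewer than $n$ hops. This leaves $O(\sqrt{\log n})$ epochs. In each of them, every near hop falls into one of the following classes.

1. *The level is not interior.* There are $O(s)$ such levels, and they contribute $O(s\ell/\theta)$.
2. *The site is irregular.* Each site contributes $O(t/\theta)$. By Lemma 12, the total is $O(H\Delta_a/\theta^2+\ell/\theta)$.
3. *The window lies in no single block of level $i+5s$.* It then contains one of the $O(\ell/b^{i+5s})$ block ends on the arcs. These sites contribute $O(\lambda^5\ell/\theta)=O(\lambda\ell)$ per level.
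4. *The window lies in a bent block.* The sites in a block $I$ contribute $O(|I|/\theta)$. By Lemmas 9 and 10, the total is $O(s\lambda^{-22}\ell)$.
5. *The site is straight and $|\sigma|<\lambda^2$.* Its block $I$ is flat. By Lemma 13, the straight sites in $I$ contribute $O(|I|)$. By Lemmas 9 and 11, the expected total is $O(\lambda H\ell+\ell+H\Delta_a)$.
6. *The site is straight and $B(z,8R)$ is split at level $i+2s$.* This ball has diameter at most $b^{i+2}$, so by Lemma 1 it is split with probability $O(\lambda)$. By Lemma 13, the expected contribution is $O(\lambda\ell)$ per level.
7. *The site is good.* By Lemma 14, the total is $O(\ell)$.

Since $s\le1/\lambda$, one epoch contributes $O(\lambda H\ell+\lambda^{-23}\ell+\lambda^{-8}H\Delta_a)$ in expectation. Summing over the epochs and applying (5) proves the theorem. ∎

### 4.4 The Complete Schedule

Let
$$s=\Big\lfloor\frac{\log_b\log n}{1000}\Big\rfloor,\qquad\lambda=b^{-s}=\Theta\big((\log n)^{-1/1000}\big).$$
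If $s=0$, then $n$ is bounded by a constant and we use the schedule of Section 4.1. Otherwise we use Algorithm 3.

> **Algorithm 3: TwoRoundSchedule**
>
> 1. Solve the linear program of Section 3.2.
> 2. Run MeetingNodes($J$) with $J=\lambda^{-9}$.
> 3. *First round.* Execute the transactions handled by Rule 1, sorting their meeting nodes by SweepOrder($\lambda^{19}$).
> 4. *Second round.* Execute the remaining transactions, sorting their meeting nodes by SweepOrder($\lambda$).
>
> Steps 2–4 use independent randomness. Within a round, transactions at the same node execute in any order.

**Theorem 16.** *Let $G$ have constant doubling dimension, and let all objects start at one node. For any batch of transactions, each accessing any number of objects, the schedule above is computed in randomized polynomial time and has expected communication cost $O((\log n)^{0.999})\,C^*$.*

*Proof.* Every step takes polynomial time. If $s=0$, the bound follows from Theorem 4, so let $s\ge1$. By Lemma 5, each transaction $T$ travels an expected distance $O(a_T)$.

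Fix an object $o$, with $Y$, $S^1$, $S^2$, $\tau^1$, and $\tau^2$ as in Section 4.2. For an upper bound, let the object return to $h$ after each round. Both trees contain $h$. In a round with set $S$ and tree $\tau$, the object therefore travels at most
$$\operatorname{len}(S)+2|\tau|+O(\operatorname{dev}(S,\tau)).$$

Condition on Step 2. Theorem 15 applies to both rounds, since $\lambda^{-38}\le H$. Recall that $K=O(J^2)=O(\lambda^{-18})$. By Lemma 6, the expected distance in the first round is
$$O\Big(KY\big(\lambda^{19}\log n+\lambda^{-437}\sqrt{\log n}\big)\Big)=O\Big(Y\big(\lambda\log n+\lambda^{-455}\sqrt{\log n}\big)\Big).$$
By Lemma 7, averaging also over Step 2, the expected distance in the second round is
$$O\Big(Y\big(\lambda\log n+\lambda^{-23}\sqrt{\log n}+\lambda^{-8}(\lambda^9\log n+\lambda^{-18}\sqrt{\log n})\big)\Big).$$
We have $\lambda\log n=O((\log n)^{0.999})$ and $\lambda^{-455}\sqrt{\log n}=O((\log n)^{0.955})$. Both distances are thus $O((\log n)^{0.999}\,Y_o)$. The theorem follows because $\beta\sum_Ta_T+\alpha\sum_oY_o\le C^*$. ∎

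**Corollary 17.** *Under the assumptions of Theorem 16, the cheapest of $q$ independent runs has cost $O((\log n)^{0.999})\,C^*$ with probability at least $1-2^{-q}$.*

*Proof.* By Markov's inequality, a run exceeds twice its expected cost with probability at most $1/2$. ∎

**Corollary 18.** *Under the assumptions of Theorem 16, if the original graph has minimum distance 1 and diameter $D\ge2$, the expected ratio is $O((\log D)^{0.999})$.*

*Proof.* By (P1), $n\le(4D)^\delta$. ∎

## 5 Conclusions

On networks of constant doubling dimension, with a common starting node for the objects, dual-flow scheduling has a randomized $O((\log n)^{0.999})$ approximation, however many objects a transaction accesses. We prove no matching lower bound, and the best exponent remains open.

Our scheduler solves a global linear program, so it does not replace the fully distributed protocol of [1]. Obtaining the same ratio without global knowledge is a natural next step. Another is to allow different starting nodes, since the analysis of Rule 3 uses the fact that the common starting node belongs to every $N_j$.

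## References

1. R. Adhikari, C. Busch, and P. Poudel. A poly-log approximation for transaction scheduling in fog-cloud computing and beyond. arXiv:2511.09776, 2025.
2. P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.
3. C. Busch, B. S. Chlebus, M. Herlihy, M. Popovic, P. Poudel, and G. Sharma. Flexible scheduling of transactional memory on trees. *Theor. Comput. Sci.* 978, 2023.
4. C. Busch, M. Herlihy, M. Popovic, and G. Sharma. Impossibility results for distributed transactional memory. *PODC*, 2015.
5. G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SODA*, 2001.
6. G. Christodoulou and A. Sgouritsa. An improved upper bound for the universal TSP on the grid. *SODA*, 2017.
7. J. R. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.* 95, 1985.
8. F. Eisenbrand, F. Grandoni, T. Rothvoß, and G. Schäfer. Connected facility location via random facility sampling and core detouring. *J. Comput. Syst. Sci.* 76, 2010.
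9. A. Erschler and I. Mitrofanov. Assouad–Nagata dimension and gap for ordered metric spaces. arXiv:2109.12181, 2021.
10. J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.* 69, 2004.
11. M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.* 24, 1995.
12. A. Gupta. Steiner points in tree metrics don't (really) help. *SODA*, 2001.
13. A. Gupta, J. Kleinberg, A. Kumar, R. Rastogi, and B. Yener. Provisioning a virtual private network: a network design problem for multicommodity flow. *STOC*, 2001.
14. A. Gupta, A. Kumar, and T. Roughgarden. Simpler and better approximation algorithms for network design. *STOC*, 2003.
15. M. Herlihy and Y. Sun. Distributed transactional memory for metric-space networks. *Distributed Computing* 20, 2007.
16. L. Jia, G. Lin, G. Noubir, R. Rajaraman, and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. *STOC*, 2005.
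17. P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102, 1990.
18. C. Kravaris. Lower bounds for the universal TSP on the plane. arXiv:2412.16448, 2024.
19. J.-H. Lin and J. S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. *STOC*, 1992.
20. M. M. Saad and B. Ravindran. Snake: control flow distributed software transactional memory. *SSS*, 2011.
21. F. Schalekamp and D. B. Shmoys. Algorithms for the universal and a priori TSP. *Oper. Res. Lett.* 36, 2008.
22. K. Talwar. Bypassing the embedding: algorithms for low dimensional metrics. *STOC*, 2004.
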